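# When Supportedness Implies Convexlikeness in Quadratic Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted sum method finds every weakly efficient solution of a convexlike multiobjective optimization problem, that is, of a problem whose upper image is convex. This paper asks whether the converse holds for unconstrained problems with quadratic objectives. We call such a problem regular if the weighted sum for some positive weight vector has a unique minimal solution, and this solution belongs to no other normalized weight vector. We show that a regular problem with at most four objectives is convexlike if and only if all its properly efficient solutions are supported. If it is not convexlike, weighted sums miss a part of the Pareto front of the largest possible dimension. The number four is sharp: for every $m\geqq5$, there is a regular problem with $m$ objectives that is not convexlike although all its weakly efficient solutions are supported. For any $m$ and any quadratic terms in $n\geqq m-1$ variables, convexlikeness is equivalent to supportedness of all efficient solutions for almost all linear terms, and the bound on $n$ is sharp. Finally, among the problems with three objectives and a strictly convex weighted sum, we determine all those whose efficient solutions are all supported.

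## 1 Introduction

A common way to treat several conflicting objectives is to minimize nonnegative weighted sums of them. The solutions obtained in this way are called supported, and it is important to know whether they include all efficient solutions. The classical sufficient condition is convexlikeness, that is, convexity of the image set plus the nonnegative orthant; see, e.g., [6, Chapter 3].

We consider this issue for the problem

$$
\text{minimize}\quad f(x)=\big(x^\top\Gamma^ix+2(\beta^i)^\top x+\alpha_i\big)_{i=1,\dots,m}\qquad\text{subject to}\quad x\in\mathbb R^n,\tag{QMOP}
$$

with real symmetric matrices $\Gamma^i$, vectors $\beta^i\in\mathbb R^n$, and $\alpha\in\mathbb R^m$. Eichfelder, Kugelmann, and Yıldırım [7] study when (QMOP) has supported solutions, and they rely on convexlikeness to conclude that no efficient solution is missed. Convexlikeness always holds for $m=2$ [8, Theorem 4.19] and can fail for $m=3$ [16, Example 2.1]. Sufficient conditions are given in [15, 16], and the case of three homogeneous objectives is characterized in [13].

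This raises the reverse question: *can the weighted sum method find all efficient solutions of (QMOP) without the problem being convexlike?* For degenerate reasons it can, for instance, when a positive weighted sum is constant. We exclude such cases by asking for a single positive weight vector and a single solution that determine each other. This property, which we call regularity, is a rank condition at one point. It does not force convexlikeness in the presence of linear inequality constraints, even for two objectives whose efficient solutions are all supported; see Example 6.1.

For (QMOP), the answer depends on the number of objectives.

- A regular problem with $m\leqq4$ is either convexlike or has an $(m-1)$-dimensional set of unsupported properly nondominated points (Theorem 4.1).
- For every $m\geqq5$, there is a regular problem that is not convexlike, although all weakly efficient solutions are supported and all properly efficient solutions are supported by positive weights (Theorem 4.2).
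- For any $m$ and any matrices $\Gamma^i$ of order $n\geqq m-1$, almost every choice of the $\beta^i$ gives a problem that is either convexlike or has an $(m-1)$-dimensional set of unsupported nondominated points (Theorem 5.1). This can fail for every $n\leqq m-2$.
- For $m=3$, if some weighted sum is strictly convex, the problems that are not convexlike but have only supported efficient solutions belong to one explicit family (Theorem 5.3).

We are not aware of an earlier converse of this kind for (QMOP). Necessary and sufficient conditions for weighted sums to recover the Pareto front are given in [14] for certain linear multi-task learning models, and [18] studies transformations that make points supported.

The work closest to our proofs concerns the faces of quadratic images. Nonconvex faces serve as certificates of nonconvexity in [4, 5], and a related condition characterizes the duality gap of the two trust region problem [1]. The idea of deriving convexity of an image from properties of its faces by a topological argument also appears in [10] and is discussed in [5]. These results do not decide our question. A nonconvex face consists of supported points, so one has to find efficient points away from it that no weight vector supports. Theorem 4.2 shows that such points need not exist.

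The paper proceeds as follows. Section 2 fixes the notation and introduces regularity. Section 3 develops two ways of producing unsupported solutions and analyzes nonconvex faces of dimension at most three. Section 4 treats regular problems, and Section 5 contains the results that do not assume regularity. Linear constraints are discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries

We largely follow the notation of [7]. The relations $\leqq$ and $<$ between vectors are meant componentwise, $[m]:=\{1,\dots,m\}$, $e$ is the vector of ones, and $e^j$ is the $j$-th unit vector. We write $\mathcal S^n$, $\mathcal S^n_+$, and $\mathcal S^n_{++}$ for the symmetric, positive semidefinite, and positive definite matrices. The standard simplex in $\mathbb R^m$ is $\Delta$, and $\Delta_+:=\{\omega\in\Delta\mid\omega>0\}$. The upper image is $U:=f(\mathbb R^n)+\mathbb R^m_\geqq$, and (QMOP) is *convexlike* if $U$ is convex.

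A point $\bar x$ is *weakly efficient* if there is no $x$ with $f(x)<f(\bar x)$. It is *efficient* if $f(x)\leqq f(\bar x)$ implies $f(x)=f(\bar x)$. It is *properly efficient* [9] if there is $C>0$ such that, whenever $f_i(x)<f_i(\bar x)$, some $j$ satisfies $f_i(\bar x)-f_i(x)\leqq C(f_j(x)-f_j(\bar x))$. The images of (properly) efficient solutions are the *(properly) nondominated* points. For $\omega\in\mathbb R^m$, we set

$$
\Psi_\omega:=\omega^\top f,\qquad \Gamma_\omega:=\sum_i\omega_i\Gamma^i,\qquad \beta_\omega:=\sum_i\omega_i\beta^i .
$$

A minimal solution of $\Psi_\omega$, and also its image, is *supported* if $\omega\in\Delta$ and *positively supported* if $\omega\in\Delta_+$. Supported solutions are weakly efficient, and positively supported solutions are properly efficient.

**Proposition 2.1** ([6, Chapter 3], [7, Proposition 2.3]). *If (QMOP) is convexlike, then every weakly efficient solution is supported and every properly efficient solution is positively supported.*

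Let $Df(x)\in\mathbb R^{m\times n}$ be the Jacobian and $q(v):=(v^\top\Gamma^iv)_{i\in[m]}$, so that

$$
f(x+v)=f(x)+Df(x)v+q(v).\tag{1}
$$

We further define

$$
\begin{aligned}
A_\omega&:=\operatorname{argmin}_{x\in\mathbb R^n}\Psi_\omega(x), & F_\omega&:=f(A_\omega),\\
\Lambda&:=\{\omega\in\Delta\mid\Gamma_\omega\in\mathcal S^n_+\}, & \Lambda_+&:=\{\omega\in\Delta\mid\Gamma_\omega\in\mathcal S^n_{++}\},\\
\Omega_+&:=\{\omega\in\Delta_+\mid A_\omega\neq\emptyset\}, & M(x)&:=\{\omega\in\mathbb R^m\mid\omega^\top Df(x)=0\}.
\end{aligned}
$$

For $\omega\ne0$, we call $F_\omega$ a *face*. A nonempty set $A_\omega$ is a translate of $\ker(\Gamma_\omega)$. A point $x$ is supported if and only if $M(x)\cap\Lambda\neq\emptyset$. If $\Gamma_\omega$ is invertible, then $x(\omega):=-\Gamma_\omega^{-1}\beta_\omega$ is the only stationary point of $\Psi_\omega$.

If $\omega\in\Omega_+$, $y\in\operatorname{conv}F_\omega$, and $f(x)\leqq y$, then multiplication by $\omega$ shows that $f(x)=y$ and $x\in A_\omega$. Hence,

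$$
\operatorname{conv}F_\omega\setminus F_\omega\subseteq\operatorname{conv}U\setminus U\qquad\text{for all }\omega\in\Omega_+.\tag{2}
$$

The next example shows that a converse of Proposition 2.1 needs more than $\Lambda_+\neq\emptyset$.

**Example 2.2.** Let $f(z,w)=(z^2,\,z,\,-z^2-z)^\top+w^2e$ on $\mathbb R^2$. Then $e^1\in\Lambda_+$. Every weakly efficient solution has $w=0$ and thus minimizes $f_1+f_2+f_3=3w^2$. The corresponding face is a parabola, so the problem is not convexlike by (2).

**Definition 2.3.** (QMOP) is *regular* if $\operatorname{rank}Df(x(\omega))=m-1$ for some $\omega\in\Lambda_+$.

This is the rank condition familiar from continuation methods [12], imposed at one point only. By continuity, we may take $\omega\in\Delta_+$. For such $\omega$, the condition says that $\Psi_\omega$ has exactly one minimal solution and that no other element of $\Delta$ supports it. Indeed, every element of $M(x(\omega))$ close to $\omega$ is positive and has a positive definite matrix.

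**Lemma 2.4.** *If (QMOP) is regular, then there is an open dense set $R\subseteq\mathbb R^m$ such that, for all $\omega\in R$, the matrix $\Gamma_\omega$ is invertible, $M(x(\omega))=\mathbb R\omega$, and the Jacobian of $\omega\mapsto f(x(\omega))$ has rank $m-1$.*

*Proof.* Differentiating $\Gamma_\omega x(\omega)+\beta_\omega=0$ shows that this Jacobian is $-\frac12Df(x(\omega))\Gamma_\omega^{-1}Df(x(\omega))^\top$. It has rank $m-1$ at the weight from Definition 2.3. Hence, one of its minors of order $m-1$ is a nonzero rational function of $\omega$. Let $R$ be the set where $\Gamma_\omega$ is invertible and this minor does not vanish. On $R$, both the Jacobian and $Df(x(\omega))$ have rank at least $m-1$, and equality holds because $\omega\in M(x(\omega))$. □

We will use two known results on quadratic functions.

**Lemma 2.5.**

*(i) [19, Theorem 2.2] If $k\geqq2$ and some linear combination of two quadratic functions $g_1,g_2$ on $\mathbb R^k$ is strictly convex, then the image of $(g_1,g_2)$ is convex.*

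*(ii) [17] If $\bar z$ maximizes a quadratic function $h$ over the unit sphere of $\mathbb R^k$, then there is $\lambda\in\mathbb R$ such that $\bar z$ minimizes $\lambda\|z\|^2-h(z)$ over $\mathbb R^k$.*

Dimensions of semialgebraic sets, the dimension formula for fibers, and semialgebraic selections are as in [2, 20]. We denote by $Y^u_{nd}$ and $Y^u_{pnd}$ the sets of nondominated and of properly nondominated points that are not supported. Both are semialgebraic and have empty interior, so their dimension is at most $m-1$.

## 3 Nonconvex Faces and Unsupported Solutions

### 3.1 A Nonlinear Scalarization

In this subsection, we assume that $f_{\max}:=\max_if_i$ is coercive, which holds if $\Lambda_+\neq\emptyset$. We fix $\omega^*\in\Lambda_+\cap\Delta_+$ if $\Lambda_+\neq\emptyset$, and we set $\omega^*:=0$ otherwise. With the smoothing function $\psi_\varepsilon(s):=\frac12\big(s+\sqrt{s^2+\varepsilon^2}\big)$ of [3], we define, for $y,c\in\mathbb R^m$ and $\varepsilon>0$,

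$$
\rho_y(c):=\sum_i\max\{c_i-y_i,0\},\qquad \theta_{y,\varepsilon}(c):=\sum_i\psi_\varepsilon(c_i-y_i)+\varepsilon(\omega^*)^\top(c-y).
$$

Since $\psi_\varepsilon'$ is strictly increasing with values in $(0,1)$, the function $\theta_{y,\varepsilon}$ is convex and has a positive gradient.

As $(y,\varepsilon)\to(\bar y,0)$, the functions $\theta_{y,\varepsilon}$ converge to $\rho_{\bar y}$ uniformly on bounded sets. Moreover, $\theta_{y,\varepsilon}\circ f\geqq f_{\max}-C$ with a common constant $C$. Thus, the minimal values of $\theta_{y,\varepsilon}\circ f$ converge to that of $\rho_{\bar y}\circ f$, and the minimal solutions approach the set of minimal solutions of $\rho_{\bar y}\circ f$. If $\bar y\notin U$, the limiting value is positive, whereas $\rho_{\bar y}(\bar y)=0$. In this case,

$$
\theta_{y,\varepsilon}(\bar y)<\min_{x\in\mathbb R^n}\theta_{y,\varepsilon}(f(x))\qquad\text{for all }(y,\varepsilon)\text{ close to }(\bar y,0).\tag{3}
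$$

**Lemma 3.1.** *If $\Lambda_+\neq\emptyset$ and (QMOP) is not convexlike, then $F_\omega$ is nonconvex for some $\omega\in\Omega_+$.*

*Proof.* Passing to the mean and the covariance matrix of a convex combination gives the standard representation

$$
\operatorname{conv}f(\mathbb R^n)=\Big\{f(x)+\sum_{j=1}^nq(v^j)\ \Big|\ x,v^1,\dots,v^n\in\mathbb R^n\Big\}.
$$

Here, $\supseteq$ follows by averaging the points $f(x\pm\sqrt n\,v^j)$. Since $\Gamma_{\omega^*}\in\mathcal S^n_{++}$, the function $c\mapsto(\omega^*)^\top c$ has compact sublevel sets on $\operatorname{conv}f(\mathbb R^n)$.

Take $\bar y\in\operatorname{conv}U\setminus U$ and $\varepsilon$ such that (3) holds for $\theta:=\theta_{\bar y,\varepsilon}$. Then $\theta$ attains its minimum over $\operatorname{conv}f(\mathbb R^n)$ at some $c$. Monotonicity gives $\theta(c)\leqq\theta(\bar y)$, so $c\notin f(\mathbb R^n)$ by (3). Let $\omega\in\Delta_+$ be the normalization of $\nabla\theta(c)$. Then $c$ minimizes $\omega^\top(\cdot)$ over $\operatorname{conv}f(\mathbb R^n)$, and hence $c\in\operatorname{conv}F_\omega\setminus F_\omega$. □

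The minimal solutions of $\theta_{y,\varepsilon}\circ f$ provide a first source of unsupported solutions.

**Proposition 3.2.** *Let $f_{\max}$ be coercive and $\bar y\in\operatorname{conv}U\setminus U$. Let $V\subseteq\mathbb R^n$ be an open semialgebraic set containing all minimal solutions of $\rho_{\bar y}\circ f$, and suppose that*

$$
\mathcal B:=\{(x,\omega)\mid x\in V,\ \omega\in M(x),\ \dim M(x)\geqq2\}
$$

*is empty or has dimension less than $m$. Then $\dim Y^u_{nd}=m-1$. If $\Lambda_+\neq\emptyset$, then also $\dim Y^u_{pnd}=m-1$.*

*Proof.* Fix a small $\varepsilon>0$ and a small open ball $O$ around $\bar y$ such that, for all $y\in O$, inequality (3) holds and all minimal solutions of $\theta_{y,\varepsilon}\circ f$ lie in $V$. Choose such a solution $x_y$ semialgebraically in $y$, and set $c_y:=f(x_y)$ and $\omega_y:=\nabla\theta_{y,\varepsilon}(c_y)>0$. Then $x_y$ is efficient and $\omega_y\in M(x_y)$.

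If $\Gamma_{\omega_y}$ were positive semidefinite, $c_y$ would minimize $\omega_y^\top(\cdot)$ over $\operatorname{conv}U$. Convexity would then give $\theta_{y,\varepsilon}(\bar y)\geqq\theta_{y,\varepsilon}(c_y)$, contrary to (3). Thus, $x_y$ is unsupported for every $y$ in

$$
O':=\{y\in O\mid M(x_y)=\mathbb R\omega_y\}.
$$

As $\psi'_\varepsilon$ is injective, the pair $(c_y,\omega_y)$ determines $y$. Therefore, $O\setminus O'$ is mapped injectively into $\mathcal B$, and $\dim O'=m$.

If $y,y'\in O'$ and $c_y=c_{y'}$, then $x_y$ also minimizes $\theta_{y',\varepsilon}\circ f$, so $\omega_{y'}\in\mathbb R\omega_y$. Hence, the fibers of $y\mapsto c_y$ on $O'$ have dimension at most one, and the image has dimension at least $m-1$.

Finally, let $\Lambda_+\neq\emptyset$. All partial derivatives of $\theta_{y,\varepsilon}$ lie in $[\varepsilon\min_i\omega^*_i,\,1+\varepsilon]$. By the mean value theorem, for each $x$ there is a vector $\lambda$ with entries in this interval and $\lambda^\top(f(x)-c_y)\geqq0$. This bounds all trade-offs, so $x_y$ is properly efficient. □

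**Corollary 3.3.** *Let $\Lambda_+\neq\emptyset$ and $\omega\in\Omega_+$, and let $c\in F_\omega$ be a limit of points of $\operatorname{conv}F_\omega\setminus F_\omega$. If $\operatorname{rank}Df(x)=m-1$ for all $x\in f^{-1}(c)$, then $\dim Y^u_{pnd}=m-1$.*

*Proof.* The minimal solutions of $\rho_c\circ f$ are the points with $f(x)\leqq c$, that is, the points of $f^{-1}(c)$. They lie in the open set $V:=\{x\mid\operatorname{rank}Df(x)\geqq m-1\}$. By coercivity, so do the minimal solutions of $\rho_{\bar y}\circ f$ for $\bar y\in\operatorname{conv}F_\omega\setminus F_\omega$ close to $c$. By (2), Proposition 3.2 applies with $\mathcal B=\emptyset$. □

### 3.2 Stable Pairs

A second source of unsupported solutions is the perturbation of the weight vector of a nonconvex face. We need this construction for arbitrary quadratic maps $g:\mathbb R^k\to\mathbb R^p$, including restrictions to affine subspaces. We use $q$, $\Gamma_\omega$, $x(\omega)$, $A_\omega$, and $F_\omega$ for the corresponding objects of $g$. The map $g$ is *definite* if $\Gamma_\omega$ is positive definite for some $\omega\in\mathbb R^p$. In this case, $q(u)\neq0$ for all $u\neq0$.

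**Definition 3.4.** A pair $(x,\nu)$ is a *stable pair* of $g$ if $\nu^\top Dg(x)=0$, the matrix $\Gamma_\nu$ is invertible and not positive semidefinite, and

$$
Dg(x)u+s\,q(u)=0,\quad u\neq0,\quad s\in\mathbb R\qquad\Longrightarrow\qquad\nu^\top q(u)>0.\tag{4}
$$

Definiteness and the existence of a stable pair are unaffected by affine changes of variables and by injective affine maps of the image space.

**Lemma 3.5.** *Let $g$ be definite and $A:=A_{\omega^0}\neq\emptyset$, and suppose that $g|_A$ has a stable pair.*

*(i) The map $g$ has a stable pair.*

*(ii) If $\omega^0\in\Delta_+$, then there is a nonempty open set of vectors $\omega>0$ for which $\Gamma_\omega$ is invertible and not positive semidefinite and $x(\omega)$ is properly efficient for $g$.*

*Proof.* Let $(\bar x,\nu)$ be a stable pair of $g|_A$, let $K:=\ker(\Gamma_{\omega^0})$, and set $\omega^t:=\omega^0+t\nu$. With respect to $K\oplus K^\perp$, we write

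$$
\Gamma_{\omega^0}=\begin{pmatrix}0&0\\0&E\end{pmatrix},\qquad\Gamma_\nu=\begin{pmatrix}G&B\\B^\top&H\end{pmatrix},\qquad\Gamma_\nu\bar x+\beta_\nu=\begin{pmatrix}0\\b\end{pmatrix}.
$$

Here, $E$ is positive definite, and $G$ is invertible and not positive semidefinite. For $t>0$, the point $\bar x+(z,w)$ is stationary for $(\omega^t)^\top g$ if and only if

$$
Gz+Bw=0,\qquad tB^\top z+(E+tH)w=-tb.
$$

This system is nonsingular at $t=0$. Hence, $\Gamma_{\omega^t}$ is invertible for small $t>0$, and $x(\omega^t)\to\bar x$ as $t\to0$. The block $tG$ shows that $\Gamma_{\omega^t}$ is not positive semidefinite.

Let $\mathcal C\subseteq\mathbb R^p$ be a closed convex cone such that $(\omega^0)^\top r>0$ for all $r\in\mathcal C\setminus\{0\}$. We claim that, for small $t>0$, the vector $\omega=\omega^t$ satisfies

$$
s_1Dg(x(\omega))u+s_2\,q(u)\in-\mathcal C,\quad u\neq0,\quad(s_1,s_2)\neq0\qquad\Longrightarrow\qquad\omega^\top q(u)>0.\tag{5}
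$$

Otherwise, there are violating unit vectors $u^t$ and $(s_1^t,s_2^t)$ converging to $u$ and $(s_1,s_2)$ along a sequence $t\to0$. From

$$
(\omega^0)^\top q(u^t)+t\,\nu^\top q(u^t)\leqq0\qquad\text{and}\qquad(\omega^0)^\top q\geqq0,
$$

we obtain $u\in K$ and $\nu^\top q(u)\leqq0$. The vector $s_1Dg(\bar x)u+s_2q(u)$ lies in $-\mathcal C$ and is orthogonal to $\omega^0$, so it vanishes. Since $q(u)\neq0$, we have $s_1\neq0$. This contradicts (4) for $g|_A$ and proves the claim. The choice $\mathcal C=\{0\}$ yields *(i)*.

For *(ii)*, we enlarge the ordering cone as in [11]. Let $\eta:=\frac12\min_i\omega^0_i$ and

$$
\mathcal C:=\{r\mid(\omega^0)^\top r\geqq\eta\|r\|_1\}\supseteq\mathbb R^p_\geqq,
$$

and fix a small $t>0$. By compactness of the unit spheres, (5) holds for all $\omega$ in a neighborhood of $\omega^t$. We may assume that all these $\omega$ are positive on $\mathcal C\setminus\{0\}$ and that $\Gamma_\omega$ is invertible and not positive semidefinite.

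For such $\omega$ and $u\neq0$, set $r:=g(x(\omega))-g(x(\omega)+u)$. By (1), we have $\omega^\top r=-\omega^\top q(u)$. If $r\in\mathcal C$, then (5) with $s_1=s_2=1$ gives $\omega^\top r<0$, which is impossible. Thus, $r\notin\mathcal C$, and therefore

$$
\eta\sum_i\max\{r_i,0\}<(1+\eta)\sum_i\max\{-r_i,0\}.
$$

Hence, $x(\omega)$ is properly efficient. □

### 3.3 Nonconvex Images of Dimension at Most Three

In low dimensions, nonconvexity produces a stable pair, with a single exception.

**Proposition 3.6.** *Let $g$ be a definite quadratic map on $\mathbb R^k$ whose image is nonconvex and has an affine hull of dimension $p\leqq3$.*

*(i) If $p\leqq2$, then $k=1$, the image is a parabola, and $g$ has a stable pair.*

*(ii) If $p=3$, then $g$ has a stable pair, or $k=2$ and $g$ is equal to $z\mapsto zz^\top\in\mathcal S^2$ up to an affine change of variables and an injective affine map of the image space.*

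*Proof.* We may assume that $g$ maps into $\mathbb R^p$. A connected subset of a line is convex, so $p\geqq2$. If $p=2$, Lemma 2.5 *(i)* gives $k=1$. Thus, $g(z)=dz^2+bz+a$ with linearly independent $d$ and $b$. Choose $\nu$ with $\nu^\top b=0$ and $\nu^\top d<0$. The premise of (4) never holds at $z=0$, so $(0,\nu)$ is a stable pair. This proves *(i)*.

Now let $p=3$, so that $k\geqq2$. If some face of $g$ is nonconvex, then $g$ has a stable pair by *(i)* and Lemma 3.5 *(i)*. We therefore assume that all faces are convex.

*Case $k\geqq3$.* We derive a contradiction. By definiteness, we may assume that $g_1(z)=\|z\|^2$. Let $y$ lie in the convex hull of the image but not in the image. Then $y_1>0$, since $y_1=0$ would force $y=g(0)$. After scaling and adding constants, we have $y=(1,0,0)^\top$.

The function $\gamma:=g_2+\mathrm i\,g_3$ then has no zero on the unit sphere $\Sigma$. As $\Sigma$ is simply connected, $\gamma=|\gamma|\exp(\mathrm i\vartheta)$ for a continuous function $\vartheta:\Sigma\to\mathbb R$. For $\varphi\in\mathbb R$, set

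$$
h_\varphi:=g_2\cos\varphi+g_3\sin\varphi,\qquad Z_\varphi:=\operatorname{argmax}_{z\in\Sigma}h_\varphi(z).
$$

By Lemma 2.5 *(ii)*, we have $Z_\varphi=\Sigma\cap A$, where $A$ is the affine space of minimal solutions of $\lambda g_1-h_\varphi$ for some $\lambda$. Since $y$ lies in the convex hull of the image, the minimal value $\lambda-\max_\Sigma h_\varphi$ is at most $\lambda$. Hence, $h_\varphi\geqq0$ on $Z_\varphi$. For each $z\in Z_\varphi$, there is thus a unique integer $N(\varphi,z)$ with

$$
|\vartheta(z)-\varphi-2\pi N(\varphi,z)|\leqq\pi/2 .
$$

This integer is locally constant on the closed set $\{(\varphi,z)\mid z\in Z_\varphi\}$.

We show that $N(\varphi,z)$ does not depend on $z$. This is clear if $Z_\varphi$ is connected. Otherwise, $A$ is a line meeting $\Sigma$ in two points. In suitable orthonormal coordinates $z=(s,w)\in\mathbb R\times\mathbb R^{k-1}$, we have $A=\{w=w^0\}$ and $Z_\varphi=\{(\pm s_0,w^0)\}$. The function $\lambda g_1-h_\varphi$ does not depend on $s$, so $h_\varphi$ is even in $s$. Moreover,

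$$
h_{\varphi+\pi/2}(s,w)-h_{\varphi+\pi/2}(-s,w)=s\,\ell(w)
$$

with an affine function $\ell$. If $\ell(w^0)\neq0$, the face $g(A)$ is a parabola, which we have excluded. Hence, $\ell(w^0)=0$.

Since $k-1\geqq2$, the function $\ell$ vanishes on a segment from $w^0$ to a point with $\|w\|=1$. Along this segment, with $s=(1-\|w\|^2)^{1/2}$, we have $\gamma(s,w)=\gamma(-s,w)$. Thus, $\vartheta(s,w)-\vartheta(-s,w)$ is continuous, takes values in $2\pi\mathbb Z$, and vanishes at the end point. It follows that $\vartheta(s_0,w^0)=\vartheta(-s_0,w^0)$, as required.

By compactness of $\Sigma$, the integer $N$ is now a continuous, and hence constant, function of $\varphi$. This contradicts $N(\varphi+2\pi,z)=N(\varphi,z)-1$.

*Case $k=2$.* Let $r\in\{1,2,3\}$ be the dimension of the span of the components of $q$.

If $r=1$, then $g$ is affinely equivalent to $(\|z\|^2,z_1,z_2)$, and $(0,-e^1)$ is a stable pair.

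If $r=2$, simultaneous diagonalization gives $g=(z_1^2+\ell_1,\,z_2^2+\ell_2,\,\ell_3)$ with affine functions $\ell_j$, where $\ell_3$ is not constant. By symmetry, we may assume that $\ell_3$ depends on $z_2$. After subtracting a multiple of $g_3$, the function $g_1$ depends on $z_1$ only. Its face is then a parabola, which we have excluded.

If $r=3$, we identify $\mathbb R^3$ with $\mathcal S^2$ so that $g(z)=zz^\top+L(z)$ with a linear map $L$. Then $Dg(z)u=zu^\top+uz^\top+L(u)$. With $u^\perp:=(-u_2,u_1)^\top$, consider the cubic form

$$
\chi(u):=(u^\perp)^\top L(u)u^\perp=u_2^2L_{11}(u)-2u_1u_2L_{12}(u)+u_1^2L_{22}(u).
$$

The map $L\mapsto\chi$ sends a space of dimension six onto a space of dimension four. Its kernel therefore consists exactly of the maps $L(u)=vu^\top+uv^\top$ with $v\in\mathbb R^2$. Thus, $\chi\equiv0$ gives $g(z)=(z+v)(z+v)^\top-vv^\top$, which is the exception in *(ii)*.

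Otherwise, $\chi$ has finitely many zeros on the unit circle. Choose $z$ such that, for each of these zeros $u$ and $a:=u^\perp$,

$$
a^\top z+a^\top L(u)u\neq0\qquad\text{and}\qquad2a^\top z+a^\top L(a)a\neq0.\tag{6}
$$

Suppose that $Dg(z)u+s\,uu^\top=0$ for a unit vector $u$, and let $a:=u^\perp$. Evaluating this matrix at $(a,a)$ gives $\chi(u)=0$. Evaluating it at $(a,u)$ then contradicts the first relation in (6). Hence, the premise of (4) never holds.

Let $\nu\in\mathcal S^2\setminus\{0\}$ be orthogonal to the range of $Dg(z)$ in the trace inner product, and note that $\Gamma_\nu=\nu$. Suppose that $\nu$ is a multiple of $aa^\top$, where $a=u^\perp$ is a unit vector. Orthogonality to $Dg(z)u$ gives $\chi(u)=0$, and orthogonality to $Dg(z)a$ contradicts the second relation in (6). Thus, $\nu$ is invertible, and $(z,\nu)$ or $(z,-\nu)$ is a stable pair. □

## 4 Regular Problems

### 4.1 At Most Four Objectives

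We can now prove our main result.

**Theorem 4.1.** *Let (QMOP) be regular and $m\leqq4$. Then the following statements are equivalent.*

*(i) (QMOP) is convexlike.*

*(ii) Every weakly efficient solution is supported.*

*(iii) Every efficient solution is supported.*

*(iv) Every properly efficient solution is positively supported.*

*(v) Every properly efficient solution is supported.*

*If they fail, then $\dim Y^u_{pnd}=m-1$.*

*Proof.* By Proposition 2.1, *(i)* implies *(ii)*–*(v)*, and each of these implies *(v)*. It remains to show that $\dim Y^u_{pnd}=m-1$ if (QMOP) is not convexlike.

By Lemma 3.1, there is $\omega^0\in\Omega_+$ with a nonconvex face $F:=F_{\omega^0}$. This face lies in a hyperplane of $\mathbb R^m$. Hence, Proposition 3.6 applies to the restriction of $f$ to $A:=A_{\omega^0}$.

First, suppose that $f|_A$ has a stable pair. Let $W$ be the open set from Lemma 3.5 *(ii)*, and let $R$ be the open dense set from Lemma 2.4. For $\omega\in W\cap R$, the point $x(\omega)$ is properly efficient. It is unsupported, because $M(x(\omega))=\mathbb R\omega$ and $\Gamma_\omega\notin\mathcal S^n_+$. By Lemma 2.4, the images of these points form a set of dimension $m-1$.

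In the remaining case, we have $m=4$ and $A=x^*+K$ with $\dim K=2$. We may identify $K$ with $\mathbb R^2$ and $(\omega^0)^\perp$ with $\mathcal S^2$ so that

$$
f(x^*+z)=f(x^*)+zz^\top\qquad\text{for all }z\in K.
$$

For $z\in K$, the range of $Df(x^*+z)$ lies in $(\omega^0)^\perp=\mathcal S^2$. If $z\neq0$, it contains the plane

$$
\{zu^\top+uz^\top\mid u\in K\}=\{S\in\mathcal S^2\mid(z^\perp)^\top Sz^\perp=0\}.
$$

We have $Df(x^*)\neq0$, since otherwise $x(\omega)=x^*$ for all $\omega\in\Lambda_+$, contrary to regularity. Choose $v\in\mathbb R^n$ with $Df(x^*)v\neq0$ and consider the polynomial

$$
P(z):=(z^\perp)^\top\big(Df(x^*+z)v\big)z^\perp .
$$

Its homogeneous part of degree two is $(z^\perp)^\top(Df(x^*)v)z^\perp$, which does not vanish identically. Hence, there is $z\neq0$ with $P(z)P(-z)\neq0$, and so $\operatorname{rank}Df(x^*\pm z)=3$.

The point $c:=f(x^*+z)$ has exactly the preimages $x^*\pm z$. It is the limit of the points $c+\delta I\in\operatorname{conv}F\setminus F$ as $\delta\downarrow0$. Corollary 3.3 completes the proof. □

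### 4.2 Five or More Objectives

The exceptional face in the last proof is the boundary of the cone $\mathcal S^2_+$. With five objectives, such a face can coexist with both regularity and supportedness. In the following construction, a single weighted sum supports all efficient solutions that arise from this nonconvexity.

**Theorem 4.2.** *For every $m\geqq5$, there is a regular problem (QMOP) with $n=2m$ that is not convexlike, although every weakly efficient solution is supported and every properly efficient solution is positively supported.*

*Proof.* Let $\nu^1,\dots,\nu^{m-1}\in\mathbb R^{m-2}$ be unit vectors forming a regular simplex centered at the origin. For $\nu\in\mathbb R^{m-2}$, set

$$
Q(\nu):=\begin{pmatrix}\nu_1+\nu_2&\nu_3\\\nu_3&\nu_1-\nu_2\end{pmatrix},\qquad J:=\operatorname{diag}(1,-1,-1,0,\dots,0)\in\mathcal S^{m-2},
$$

so that $\det Q(\nu)=\nu^\top J\nu$. For $x=(z,u,w,s)\in\mathbb R^2\times\mathbb R^{m-2}\times\mathbb R\times\mathbb R^{m-1}$ and $i\in[m-1]$, define

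$$
\begin{aligned}
g_i(x)&:=z^\top Q(\nu^i)z+2(\nu^i)^\top(I+wJ)u+2\|u\|^2+2w^2+s_i^2,\\
f_i(x)&:=w^2+g_i(x),\qquad f_m(x):=w^2-\textstyle\sum_{j=1}^{m-1}g_j(x).
\end{aligned}
$$

With $\omega\in\mathbb R^m$, we associate

$$
\tau:=e^\top\omega,\qquad\lambda_i:=\omega_i-\omega_m\ \ (i\in[m-1]),\qquad\sigma:=\sum_i\lambda_i,\qquad\nu:=\sum_i\lambda_i\nu^i .
$$

The map $\omega\mapsto(\tau,\sigma,\nu)$ is a linear bijection, and

$$
\Psi_\omega(x)=z^\top Q(\nu)z+2\nu^\top(I+wJ)u+2\sigma\|u\|^2+(2\sigma+\tau)w^2+\sum_i\lambda_is_i^2.\tag{7}
$$

Hence, $\omega\in M(x)$ if and only if

$$
Q(\nu)z=0,\qquad(I+wJ)\nu+2\sigma u=0,\qquad\nu^\top Ju+(2\sigma+\tau)w=0,\qquad\lambda_is_i=0\ \ (i\in[m-1]).\tag{8}
$$

Multiplying the second equation by $(J\nu)^\top$ and using the third, we obtain

$$
\det Q(\nu)=w\,\big(4\sigma^2+2\sigma\tau-\|J\nu\|^2\big).\tag{9}
$$

If $\omega\in\Delta$ and $\lambda\geqq0$, then $\|\nu\|\leqq\sigma$ and $2w\,\nu^\top Ju\geqq-\sigma(w^2+\|u\|^2)$. In this case, (7) is convex whenever $Q(\nu)\in\mathcal S^2_+$. It is strictly convex if $\lambda>0$ and $Q(\nu)\in\mathcal S^2_{++}$.

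We first establish the implication

$$
\omega\in\Delta\cap M(x),\quad\lambda\geqq0,\quad w\neq0\qquad\Longrightarrow\qquad z=0\ \text{ and }\ M(x)=\mathbb R\omega.\tag{10}
$$

If $\sigma=0$, then $\nu=0$, and (8) gives $w=0$. Thus, $\sigma>0$, and the bracket in (9) is at least $3\sigma^2$. It follows that $\det Q(\nu)\neq0$, so $z=0$. It also follows that $|w|\leqq\frac13$, so $I+wJ$ is invertible. By the second and third equations of (8), an element of $M(x)$ is now determined by its coordinate $\sigma$. This proves (10).

*Regularity.* Choose a small $\lambda>0$ for which $\nu$ is a positive multiple of $e^1$, and let $\tau=1$. Then $\omega\in\Lambda_+\cap\Delta_+$. By (9), the point $x(\omega)$ has $w\neq0$, and (10) shows that the problem is regular.

*Failure of convexlikeness.* Choose $\tau=1$ and $\lambda=\delta e$ with a small $\delta>0$. Then $\omega\in\Delta_+$, $\nu=0$, and $A_\omega=\{(z,0,0,0)\mid z\in\mathbb R^2\}$. The face $F_\omega$ is an injective linear image of the nonconvex set $\{zz^\top\mid z\in\mathbb R^2\}$. By (2), the problem is not convexlike.

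*Supportedness.* Let $x$ be weakly efficient. If $w=0$, then $x$ minimizes $\sum_if_i=mw^2$ and is positively supported.

Now let $w\neq0$, and regard $r_i:=s_i^2\geqq0$ as the variables in place of $s_i$. The set of first-order changes of $f$ along feasible directions is convex and contains no negative vector. By separation, there is $\omega\in\Delta$ such that the derivatives of $\Psi_\omega$ in $z$, $u$, and $w$ vanish, $\lambda\geqq0$, and $\lambda_ir_i=0$ for all $i$. Thus, (10) applies. It shows that $z=0$ and that the range of $Df(x)$ is $\omega^\perp$.

Suppose that $Q(\nu)\notin\mathcal S^2_+$. Then there is $v=(v',0,0,0)$ with $\kappa:=-\omega^\top q(v)>0$, and $Df(x)v=0$ because $z=0$. As $q(v)+\kappa e\in\omega^\perp$, there is $\xi$ with $Df(x)\xi+q(v)=-\kappa e$. By (1),

$$
f(x+tv+t^2\xi)=f(x)-\kappa t^2e+O(t^3),
$$

which contradicts weak efficiency. Hence, $\Psi_\omega$ is convex, and $\omega$ supports $x$.

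Finally, suppose that $\omega_j=0$ for some $j$. Then $Df(x)\xi=-e^j$ for some $\xi$, and $f(x+t\xi)=f(x)-te^j+O(t^2)$. Thus, $x$ is not properly efficient. Every properly efficient solution is therefore positively supported. □

## 5 Problems without Regularity

### 5.1 Generic Linear Terms

The behavior in Theorem 4.2 is exceptional with respect to the linear terms. The next result requires neither regularity nor any definiteness of the matrices.

**Theorem 5.1.** *Let $n\geqq m-1$, and let $\Gamma^1,\dots,\Gamma^m\in\mathcal S^n$ and $\alpha\in\mathbb R^m$ be arbitrary. For Lebesgue almost every $\beta=(\beta^1,\dots,\beta^m)$, either (QMOP) is convexlike or $\dim Y^u_{nd}=m-1$. In particular, for these $\beta$, the problem is convexlike if and only if every efficient solution is supported.*

*Proof.* For fixed $\beta$, the set

$$
T:=\Big\{v\in\mathbb R^n\ \Big|\ \inf_x\big(f_{\max}(x)+2v^\top x\big)>-\infty\Big\}
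$$

is convex, so its boundary is a null set. The function $f_{\max}(x)+2v^\top x$ is coercive if $v\in\operatorname{int}T$ and unbounded below if $v\notin T$. It is also the function $f_{\max}$ for the linear terms $\beta^i+v$, $i\in[m]$. Both properties define semialgebraic sets of linear terms. By Fubini's theorem, $f_{\max}$ is therefore coercive or unbounded below for almost every $\beta$. In the second case, $U=\mathbb R^m$ is convex.

Next, for $2\leqq k\leqq m$, consider the set of triples $(\beta,x,\omega)$ with $\dim M(x)=k$ and $\omega\in M(x)$. For fixed $x$, the map $\beta\mapsto Df(x)$ is an affine bijection onto $\mathbb R^{m\times n}$. The matrices of rank $m-k$ have codimension $k(n-m+k)$ in this space. Hence, the set of triples has dimension

$$
mn-k(n-m+k)+n+k=mn+m-(k-1)(n-m+k)\leqq mn+m-1 .
$$

For almost every $\beta$, its fiber is thus empty or has dimension less than $m$. If, in addition, $f_{\max}$ is coercive and $U$ is not convex, Proposition 3.2 applies with $V=\mathbb R^n$. The last assertion follows from Proposition 2.1. □

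The bound on $n$ cannot be lowered.

**Example 5.2.** Let $1\leqq n\leqq m-2$ and $\Gamma^i=a_iI$. Choose the points $(a_i,\beta^i)\in\mathbb R^{n+1}$ so that the origin lies in the interior of their convex hull. This property persists under small changes of $\beta$. Then $\Psi_\omega$ is constant for some $\omega\in\Delta_+$, so every $x$ is supported. The face $F_\omega=f(\mathbb R^n)$ is an injective affine image of the paraboloid $\{(\|x\|^2,x)\mid x\in\mathbb R^n\}$. By (2), the problem is not convexlike.

### 5.2 Three Objectives

For $m=3$ and $\Lambda_+\neq\emptyset$, all exceptions can be described. They resemble Example 2.2.

**Theorem 5.3.** *Let $m=3$ and $\Lambda_+\neq\emptyset$. Every efficient solution of (QMOP) is supported if and only if the problem is convexlike or, in suitable affine coordinates $(z,w)\in\mathbb R\times\mathbb R^{n-1}$,*

$$
f(z,w)=g(z)+h(w),\qquad g(z)=dz^2+bz+a,\tag{11}
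$$

*where $a,b,d\in\mathbb R^3$, the map $h$ is homogeneous quadratic, and*

$$
\omega^\top h(w)\geqq0\quad\text{for all }w\text{ and all }\omega\in\Delta\text{ with }\omega^\top d\leqq0.\tag{12}
$$

*Proof.* We first prove sufficiency. By Proposition 2.1, we only need to consider (11) and (12). The cone $\mathcal C:=h(\mathbb R^{n-1})+\mathbb R^3_\geqq$ is convex. This follows from [13, Theorem 2], or from Lemma 3.1 and Proposition 3.6 *(i)*, since $h$ maps lines through the origin to rays.

Let $(z,w)$ be efficient. If $\delta g'(z)+c-h(w)<0$ for some $\delta\in\mathbb R$ and $c\in\mathcal C$, then the point $g(z+t\delta)+(1-t)h(w)+tc\in U$ is less than $f(z,w)$ for small $t>0$. This is impossible. By separation, there is $\omega\in\Delta$ with

$$
\omega^\top g'(z)=0,\qquad\omega^\top h\geqq0,\qquad\omega^\top h(w)=0 .
$$

If $\omega^\top d\geqq0$, then $\omega$ supports $(z,w)$. So let $\omega^\top d<0$. By (12) and Farkas' lemma, $h(w)=r-\mu d$ with $r\geqq0$ and $\mu\geqq0$. Multiplication by $\omega$ gives $\mu=0$, and efficiency then gives $h(w)=0$.

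For $s\neq0$, we have $g(z+1/s)-g(z)=s^{-2}(d+sg'(z))$. By efficiency and continuity, the set $d+\mathbb Rg'(z)$ contains no negative vector. Hence, there is $\omega'\in\Delta$ with $(\omega')^\top g'(z)=0$ and $(\omega')^\top d\geqq0$. Some convex combination of $\omega$ and $\omega'$ is orthogonal to both $d$ and $g'(z)$. By (12), it supports $(z,w)$.

We now prove necessity. Suppose that all efficient solutions are supported and that the problem is not convexlike. By Lemma 3.1 and Proposition 3.6 *(i)*, there is $\omega^0\in\Omega_+$ such that $A_{\omega^0}$ is a line whose image is a parabola. We may assume that this line is $\{w=0\}$. Then $f(z,0)=g(z)$, where $d$ and $b$ form a basis of $(\omega^0)^\perp$.

By Corollary 3.3, we have $\operatorname{rank}Df(z,0)\leqq1$ for every $z$. Thus, $\partial_{w_j}f(z,0)$ is a multiple of $g'(z)=2zd+b$. Since it is affine in $z$, the factor is a constant $\kappa_j$. Substituting $z-\kappa^\top w$ for $z$ makes $\partial_wf(z,0)$ vanish for all $z$. This gives (11), and $(\omega^0)^\top h$ is positive definite.

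Suppose that (12) fails for some $\omega$. After a small perturbation, we have $\omega\in\Delta_+$ and $\omega^\top d<0$. The segment from $\omega^0$ to $\omega$ then contains a vector $\bar\omega\in\Delta_+$ such that

$$
\bar\omega^\top d<0,\qquad\bar\omega^\top h\geqq0,\qquad\bar\omega^\top h(\bar w)=0\ \text{ for some }\bar w\neq0 .
$$

Choose $\bar z$ with $\bar\omega^\top g'(\bar z)=0$. As $f_{\max}$ is coercive, for each $\varepsilon>0$ there are an efficient solution $(z_\varepsilon,w_\varepsilon)$ and $r_\varepsilon\geqq0$ with

$$
g(z_\varepsilon)+h(w_\varepsilon)+r_\varepsilon=g(\bar z)+\varepsilon^2h(\bar w).
$$

Multiplication by $\omega^0$ gives $w_\varepsilon=O(\varepsilon)$ and $r_\varepsilon=O(\varepsilon^2)$. Since $z$ is an affine function of $g(z)$, we also obtain $z_\varepsilon-\bar z=O(\varepsilon^2)$. Let $\omega^\varepsilon\in\Delta$ support $(z_\varepsilon,w_\varepsilon)$.

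Along a sequence $\varepsilon\to0$, the tuples $\big((z_\varepsilon-\bar z)/\varepsilon^2,\ w_\varepsilon/\varepsilon,\ r_\varepsilon/\varepsilon^2,\ \omega^\varepsilon\big)$ converge to some $(\delta,w',r,\omega')$. The limit satisfies

$$
\delta g'(\bar z)+h(w')+r=h(\bar w),\qquad(\omega')^\top g'(\bar z)=0,\qquad(\omega')^\top d\geqq0,\qquad(\omega')^\top h(w')=0 .
$$

Multiplying the first equation by $\bar\omega$ gives $r=0$ and $\bar\omega^\top h(w')=0$. Some convex combination of $\bar\omega$ and $\omega'$ is orthogonal to $d$ and $g'(\bar z)$, and it therefore equals $\omega^0$. Thus, $(\omega^0)^\top h(w')=0$, and the first equation yields $(\omega^0)^\top h(\bar w)=0$. This contradicts $\bar w\neq0$. □

## 6 Problems with Linear Constraints

Linear equality constraints can be eliminated by parametrizing the feasible affine subspace, as in [7, Section 5.1]. This leaves the image set unchanged, so our results apply to the reduced problem. Inequality constraints destroy the conclusion of Theorem 4.1 already for two objectives.

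**Example 6.1.** On $X=\{x\in\mathbb R^2\mid x\geqq0,\ x_1+x_2\leqq1\}$, consider

$$
f_1(x)=x_1-x_2+21x_2(1-x_2),\qquad f_2(x)=(1-x_1)^2+9x_2+21x_2(1-x_2).
$$

For $0<x_2\leqq\frac12$, we have $f(x)>f(x_1,0)$. For $\frac12\leqq x_2<1$, we have $f_1(x)>-1$ and $f_2(x)-10\geqq(1-x_2)(20x_2-10)\geqq0$. Hence, the nondominated points are $f(0,1)=(-1,10)^\top$ and $f(t,0)=(t,(1-t)^2)^\top$ for $t\in[0,1]$.

The first of these points minimizes $f_1$, and the others minimize $2(1-t)f_1+f_2$. All efficient solutions are thus supported. Moreover, the weight vector $(\frac12,\frac12)^\top$ and the solution $(\frac12,0)^\top$ determine each other. However, the midpoint $(-\frac12,\frac{11}2)^\top$ of $f(0,1)$ and $f(0,0)$ does not belong to the upper image.

## 7 Conclusion and Outlook

We have examined when convexlikeness is necessary for the weighted sum method to find all efficient solutions of an unconstrained quadratic problem. For regular problems, it is necessary with up to four objectives, and it need not be with five or more. For any number $m$ of objectives and $n\geqq m-1$ variables, it is necessary for almost all linear terms. In the settings of Theorems 4.1 and 5.1, a single nonconvex face with positive weights therefore certifies that weighted sums miss an $(m-1)$-dimensional part of the Pareto front.

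Two classification problems remain open. One is to extend Theorem 5.3 to nonregular problems with four objectives. The other is to describe all regular problems with five or more objectives that behave as in Theorem 4.2.
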